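\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\DistA}{\mathbb{A}}
\newcommand{\DistB}{\mathbb{B}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Interim stability under one-side signaling:\\ a short proof by list truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
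\maketitle

\begin{abstract}
When interviews precede a centralized match, signals can be used to decide who meets whom. Allman, Ashlagi, Saberi and Yu studied single-tiered random markets with independent scores in which each applicant signals, and interviews with, its $d$ favorite firms. Their main theorem says when the resulting stable matchings are \emph{interim stable}, so that pairs who never met do not block either. If applicants outnumber firms by at most a factor $1+o(1)$, and interview shocks are nonnegative with probability $p=\Omega(1)$, then a diverging, at most polylogarithmic $d$ gives interim stability after a vanishing fraction of the $n$ agents is deleted. If applicants are the short side, a sufficiently large multiple of $\log^2 n/p$ signals makes deletions unnecessary.

We give a short proof of this theorem, including its balanced case and its two failure statements for long-side signaling. All the positive statements follow from one inequality. It is obtained by letting a set of firms truncate their lists at the same applicant and running deferred acceptance on a Poisson clock. From matching theory the proof needs only deferred acceptance and the rural hospitals theorem.
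\end{abstract}

\section{Introduction}

In markets such as the medical residency match, participants learn their preferences through interviews, and they can hold only a few. A clearinghouse then computes a stable matching among the pairs who met. This leaves open whether an applicant and a firm who did not meet would rather have each other. A matching with no such pair is called \emph{interim stable}.

\citet{AASY} proved that a very simple rule achieves this in random markets: let one side signal a few favorite partners, and let the signaled pairs interview. The analysis is long. With few signals it uses message passing on trees, a fixed-point analysis of the messages, and an exploration of the interview graph that controls its cycles. With many signals it treats three ranges of imbalance separately and draws on three earlier papers about random stable matchings.

This paper gives one elementary argument for both regimes. It reduces a question about \emph{all} stable matchings to the running time of a \emph{single} execution of deferred acceptance (DA).

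\subsection{Model overview}

There are $M$ applicants and $N$ firms, and $n=M+N$. Each agent has an independent pre-interview score for each potential partner. An interview adds an independent shock, which is nonnegative with probability $p$. Every applicant interviews with the $d$ firms it scores highest, and these pairs form a graph $H$. A stable matching on $H$ is \emph{perfect} interim stable if no pair blocks it, whether or not the pair has met. It is \emph{almost} interim stable if this holds after $o(n)$ agents are deleted. Results for signaling by firms follow by exchanging the names of the two sides.

\subsection{Contributions}

We reprove the main theorem of \citet{AASY}, which is stated informally in their introduction and formally as their Theorems 1, 2, 4 and 5.

\begin{theorem*}[Informal]
In a single-tiered market with independent scores and signaling by applicants, the following hold with high probability.
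\begin{itemize}
\item \emph{(Sparse regime)} Let $\omega(1)\le d\le O(\polylog\, n)$ and $p=\Omega(1)$.
\begin{itemize}
\item If $M\le(1+o(1))N$, all stable matchings are almost interim stable.
\item If $(1+\Omega(1))N\le M\le O(N)$ and pre-interview scores outweigh the shocks as in Theorem~\ref{thm:sparse_fail}, none is.
\end{itemize}
\item \emph{(Dense regime)} Let $d\ge 4\log^2 n/p$.
\begin{itemize}
\item If $M<N$, all stable matchings are perfect interim stable. If $M=N$, the applicant-optimal one is.
\item If $M-N\to\infty$ and the size, degree and score conditions of Theorem~\ref{thm:dense_fail} hold, no stable matching is perfect interim stable.
\end{itemize}
\end{itemize}
\end{theorem*}

The new part is the proof of the positive statements. Lemma~\ref{lem:main} bounds the probability that a given applicant can be in a blocking pair in terms of the duration of one run of DA. In the dense regime a binomial tail finishes the proof. In the sparse regime one more lemma and Markov's inequality do. No restriction is added to the original statements, and the sparse result extends to $d\le N^{1/3}$.

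The failure statements already have short proofs in \citet{AASY}. We include their argument, with the two cases merged and slightly shortened, so that the whole theorem is proved here. We do not treat their further results on both-side signaling, tiers or incentives.

\subsection{Literature review}

\paragraph{Signaling and interviews.}
The model and the theorem are due to \citet{AASY}. So is the observation that an applicant is safe once it does as well as one interviewed firm with a nonnegative shock (Lemma~\ref{lem:certificate} below). Besides message passing, their paper contains a second route to the sparse result for $M\le N$, in the proof of their Example~1. It is a first-moment computation over all partial matchings, and it also allows applicant types and larger $d$. Their dense result rests on \citet{AKL}, \citet{Pittel} and \citet{PS}. Algorithms that schedule interviews to reach interim stability are studied by \citet{ACRS} and \citet{BGR}.

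\paragraph{Deferred acceptance in random markets.}
Viewing proposals as balls thrown into bins, with repeated draws ignored, goes back to \citet{Wilson} and \citet{Knuth}. The method closest to ours is that of \citet{CT}, who build on \citet{IM}. They truncate the list of one receiving agent and use the rural hospitals theorem to bound that agent's best stable partner. We truncate the lists of many firms at the same applicant, which bounds that applicant's \emph{worst} stable partner. \citet{MPV} also estimate the chance that many receivers all hold someone better than a fixed proposer, within one run of DA on complete lists. Lemma~\ref{lem:duration} uses the observation of \citet{KMQ} and \citet{PS} that $d$ consecutive rejections leave a proposer unmatched, together with their comparison of the unmatched agents on the two sides. We need much less precision than they obtain.

\subsection{Notation and paper organization}

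Limits are taken as $n\to\infty$, and ``with high probability'' means with probability $1-o(1)$. Logarithms are natural and $x_+=\max\{x,0\}$. For a distribution $\mathbb D$, let $F_{\mathbb D}$ be its distribution function and $F_{\mathbb D}^{-1}(u)=\inf\{x:F_{\mathbb D}(x)\ge u\}$. Convolution is denoted by $*$.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:sketch} explains the idea. The complete proofs are in Appendices~\ref{app:facts}--\ref{app:proofs}.

\section{Model setup and key concepts}\label{sec:model}

For agents $i,k$ on opposite sides, $B_{i,k}$ is the pre-interview score of $i$ for $k$, and $A_{i,k}$ is the shock that an interview would add to it. In a single-tiered market all agents on a side have the same intrinsic value, so we omit it.

\begin{assumption}[Scores]\label{ass:scores}
All scores and shocks are independent. Each $B_{i,k}$ has the continuous law $\DistB$, each $A_{i,k}$ has the law $\DistA$, and $p=\prob{A_{i,k}\ge0}>0$. The laws may depend on $n$.
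\end{assumption}

\begin{definition}[Interview graph]
Let $1\le d\le N$. The graph $H$ joins each applicant $a$ to the $d$ firms $j$ with the largest $B_{a,j}$. The \emph{interim utility} $U_{i,k}$ is $B_{i,k}+A_{i,k}$ if $i$ and $k$ are adjacent in $H$, and $B_{i,k}$ otherwise.
\end{definition}

Agents rank partners by interim utility and rank being unmatched last. Ties have probability zero.

\begin{definition}[Interim stability]
Let $\Phi$ be a matching contained in $H$. An applicant and a firm form an \emph{interim blocking pair} if each strictly prefers the other to its outcome in $\Phi$. The matching is \emph{stable} if no edge of $H$ is such a pair, and \emph{perfect interim stable} if there is no such pair at all. A stable matching is \emph{almost interim stable} if one can delete $o(n)$ agents so that its restriction to the remaining agents has no interim blocking pair.
\end{definition}

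\begin{definition}[Outweighing]
For $\kappa_1,\kappa_2>0$, pre-interview scores \emph{outweigh the shocks in the range $(\kappa_1,\kappa_2)$} if
\[
F_{\DistA*\DistB}^{-1}\Big(\frac{\kappa_1}{\kappa_1+1}\Big)<F_{\DistB}^{-1}\Big(\frac{\kappa_2}{\kappa_2+1}\Big).
\]
\end{definition}

\section{Main results and discussions}\label{sec:results}

Assumption~\ref{ass:scores} is in force throughout. Theorems~\ref{thm:sparse}--\ref{thm:dense_fail} contain, in this order, Theorems 1, 2, 4 and 5 of \citet{AASY}.

\subsection{Single-tiered market with sparse signals}

The first theorem covers short-side signaling, and also long-side signaling when the imbalance is weak.

\begin{theorem}[Sparse signals: success]\label{thm:sparse}
Suppose $M\le(1+o(1))N$ and $\omega(1)\le d\le N^{1/3}$. If $p=\Omega(1)$, then with high probability all stable matchings on $H$ are almost interim stable, and $o(M)$ deletions suffice for each. The condition $p=\Omega(1)$ can be weakened to $p\ell\to\infty$, where
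\begin{equation}\label{eq:ell}
\ell=\min\Big\{\sqrt d,\ -\log\big((M/N-1)_++d/N\big)\Big\}.
\end{equation}
\end{theorem}

Since $n=O(N)$ here, the range of $d$ includes $\omega(1)\le d\le O(\polylog\, n)$.

\begin{remark}
The condition $p\ell\to\infty$ also covers the first two refinements in Remark~1 of \citet{AASY}. If $M\le(1+d^{-\lambda})N$ with $\lambda>0$, then $\ell\ge\min\{1,\lambda\}\log d-\log2$. If $M\le(1+n^{-\Omega(1)})N$ and $d=o(\log^2n)$, then $\ell=\sqrt d$ for large $n$. Their third refinement, for $M\le(1-\Omega(1))N$ and $pd\to\infty$, follows by using \eqref{eq:dense_bound} in place of \eqref{eq:sparse_bound}, since $L=O(1)$ in that case.
\end{remark}

With a strong imbalance, signaling by the long side can fail.

\begin{theorem}[Sparse signals: failure]\label{thm:sparse_fail}
Suppose $(1+\Omega(1))N\le M\le CN$ for a constant $C$, and $d\le O(\polylog\, n)$. Let $\kappa_1=\lceil 2dM/N\rceil$ and $\kappa_2=M-N-\kappa_1$, and suppose pre-interview scores outweigh the shocks in the range $(\kappa_1,\kappa_2)$. Then with high probability none of the stable matchings on $H$ is almost interim stable.
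\end{theorem}

The proofs are in Appendices~\ref{app:sparse} and~\ref{app:fail}.

\subsection{Single-tiered market with dense signals}

With more signals, no agent needs to be deleted.

\begin{theorem}[Dense signals: success]\label{thm:dense}
Let $M=\delta N$ with $0<\delta\le1$, and put $L=-\log(1-\delta+\delta^2/N)$. Suppose that $M\to\infty$ and $d\ge\frac{8}{\delta p}L\log M$, or else that $d\ge4\log^2n/p$. Then, with high probability:
\begin{itemize}
\item if $\delta<1$, all stable matchings on $H$ are perfect interim stable;
\item if $\delta=1$, the applicant-optimal stable matching on $H$ is perfect interim stable.
\end{itemize}
\end{theorem}

\begin{theorem}[Dense signals: failure]\label{thm:dense_fail}
Suppose $N<M\le CN$ for a constant $C>1$, and $d\le N/(4C)$. Let $\kappa_1=\max\{2dM/N,\log^2n\}$ and $\kappa_2=N-d-1$, and suppose pre-interview scores outweigh the shocks in the range $(\kappa_1,\kappa_2)$. Then the probability that some stable matching on $H$ is perfect interim stable is at most $e^{-(M-N)/4}+o(1)$.
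\end{theorem}

\begin{remark}
\citet{AASY} give two examples of the outweighing conditions in Theorems~\ref{thm:sparse_fail} and~\ref{thm:dense_fail}. The first has no shocks. The condition then holds because $\kappa_1<\kappa_2$ for large $n$ and $F_{\DistB}^{-1}$ is strictly increasing. In the second, $\DistB$ is a fixed normal law with variance $\sigma^2>0$, $\DistA$ is a fixed bounded law, and $d\le n^\alpha$ for a constant $\alpha\in(0,1)$. The left quantile is then at most $(1+o(1))\sigma\sqrt{2\alpha\log n}$, while the right one is $(1+o(1))\sigma\sqrt{2\log n}$.
\end{remark}

The proofs are in Appendices~\ref{app:dense} and~\ref{app:fail}.

\section{Proof sketch using simultaneous truncation}\label{sec:sketch}

Fix an applicant $a$, and let $G$ be the set of firms it interviews with a nonnegative shock. There are about $pd$ of them. If $a$ is in an interim blocking pair of some stable matching, then every firm of $G$ has a partner it prefers to $a$.

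\paragraph{Truncation.}
Let every firm of $G$ refuse $a$ and all applicants it ranks below $a$. The matching remains stable. By the rural hospitals theorem, DA in the truncated market must therefore fill every firm of $G$.

\paragraph{A Poisson clock.}
Run DA so that each firm is drawn at rate one. By time $z\ge1$, a firm of $G$ has seen nobody better than $a$ with probability of order $1/z$, independently of the other firms. So all of $G$ is filled by time $z$ with probability $\exp(-\Omega(pd/z))$, and it remains to see that DA stops at a time much smaller than $pd$.

\paragraph{Duration.}
If $M<N$, some $N-M$ firms are never drawn, which bounds the time as in the coupon collector problem. If $M$ is close to $N$ and lists are short, we count in another way. Late in the run almost all firms are filled, so few applicants can end up unmatched. But firms are also selective by then, so each applicant who starts proposing has a fair chance of being rejected by its whole list. Hence few applicants can start proposing, and the run ends soon.

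\section{Conclusion}

The guarantees for one-side signaling in single-tiered markets reduce to the duration of one truncated run of DA. The reduction uses the fact that the lists on the interview graph are independent and uniform. This generally fails when both sides signal, and it would be interesting to find an equally short argument for that case.

\appendix

\section{Preliminary facts}\label{app:facts}

We use two classical facts about a finite bipartite graph in which every vertex strictly ranks its neighbors.

\begin{fact}[\citealp{GS}]\label{fact:DA}
Applicant-proposing DA returns the applicant-optimal stable matching, whatever the order of proposals.
\end{fact}

\begin{fact}[Rural hospitals theorem; \citealp{MW,Roth}]\label{fact:RH}
All stable matchings cover the same vertices.
\end{fact}

The \emph{list} of an applicant consists of its $d$ neighbors in $H$, in order of interim utility. By symmetry among the firms, it is a uniformly random sequence of $d$ distinct firms, and different applicants have independent lists. The \emph{cost} of applicant $b$ to firm $j$ is
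\[
Y_{b,j}=1-F_{\DistA*\DistB}(B_{j,b}+A_{j,b}).
\]
Since $\DistA*\DistB$ is continuous, the costs are independent and uniform on $[0,1]$. They are independent of the applicants' scores and shocks. Among its neighbors, a firm prefers those of lower cost.

Let $G_a$ be the set of neighbors $j$ of applicant $a$ with $A_{a,j}\ge0$. The graph $H$ does not depend on the shocks, so $|G_a|\sim\Binom(d,p)$. Call $a$ \emph{vulnerable} in a stable matching if it strictly prefers every firm of $G_a$ to its outcome in that matching.

\begin{lemma}\label{lem:certificate}
The applicant in any interim blocking pair of a stable matching is vulnerable in that matching.
\end{lemma}

\begin{proof}
Let $(a,j')$ be the pair. It is not an edge of $H$, so $U_{a,j}\ge B_{a,j}>B_{a,j'}=U_{a,j'}$ for all $j\in G_a$. Thus $a$ prefers each such $j$ to $j'$, and it prefers $j'$ to its outcome.
\end{proof}

\section{Stability analysis via truncated deferred acceptance}\label{app:DA}

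Fix an applicant $a$ and write $G=G_a$. Let $H_a$ be obtained from $H$ by deleting every edge $(b,j)$ with $j\in G$ and $Y_{b,j}\ge Y_{a,j}$.

\subsection{Deferred acceptance on a Poisson clock}

Reveal the scores and shocks of $a$ and all the costs $Y_{a,j}$. Independently, give each firm its own rate-one Poisson process of \emph{arrivals}, each marked with an independent uniform cost. We use the arrivals to generate the lists and costs of the other applicants while DA runs.
\begin{itemize}
\item Every firm has a \emph{threshold} and accepts a proposal exactly when its cost is strictly below the threshold. On accepting, it rejects the applicant it held, if any, and lowers its threshold to the new cost.
\item Whenever $a$ is free and has an untried firm on its list, it proposes to the best one at once.
\item The other applicants take \emph{turns}, one at a time. A turn goes to the free applicant of smallest index that has listed fewer than $d$ firms. When an arrival of cost $y$ occurs at firm $j$, it is \emph{discarded} if this applicant has already listed $j$. Otherwise the applicant appends $j$ to its list and proposes to $j$ at cost $y$. The turn ends when the applicant is accepted, or when it is \emph{exhausted}, that is, rejected by its $d$th firm.
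\end{itemize}
The run stops when nobody can propose. The remaining list entries and costs are then filled in with fresh randomness. Each new entry is uniform among the firms the applicant has not yet listed, and it has a fresh uniform cost. So the market we generate has the correct law.

In the \emph{plain run}, all thresholds start at $1$. This is DA on $H$. In the \emph{truncated run}, each $j\in G$ starts at $Y_{a,j}$ instead. This is DA on $H_a$, and we denote its duration by $T$.

The first arrival at a firm during a run is never discarded. Therefore
\begin{equation}\label{eq:filled}
\text{during a run, a firm with initial threshold $1$ holds an applicant from its first arrival on.}
\end{equation}
The Poisson processes continue after the run stops. Let $D(z)\sim\Binom(N,e^{-z})$ be the number of firms with no arrival up to time $z$, and put
\[
h(z)=\int_0^1e^{-zy}\,dy=\frac{1-e^{-z}}{z},\qquad\text{so that}\qquad\frac1{1+z}\le h(z)\le\frac1z .
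\]

\subsection{The truncation inequality}

\begin{lemma}\label{lem:main}
For every $z>0$,
\begin{align}
\prob{a\text{ is vulnerable in some stable matching}}&\le e^{-pd\,h(z)}+\prob{T>z,\ D(z)\ge N-M},\label{eq:all}\\
\prob{a\text{ is vulnerable in the applicant-optimal one}}&\le e^{-pd\,h(z)}+\prob{D(z)\ge N-M+1}.\label{eq:opt}
\end{align}
\end{lemma}

\begin{proof}
Say that $j\in G$ is \emph{lost by time $t$} if it has an arrival of cost below $Y_{a,j}$ up to time $t$. Given $G$, the firms of $G$ are lost by time $z$ independently, each with probability $1-h(z)$. So the event $\mathcal L$ that all of them are lost by time $z$ has probability
\[
\E\big[(1-h(z))^{|G|}\big]=(1-p\,h(z))^d\le e^{-pd\,h(z)}.
\]

For \eqref{eq:all}, generate the market by the truncated run. Suppose $a$ is vulnerable in a stable matching $\Phi$. By stability, every firm of $G$ is matched in $\Phi$ to an applicant it prefers to $a$. So $\Phi$ is contained in the subgraph $H_a$, and it is stable there. By Facts~\ref{fact:DA} and~\ref{fact:RH}, the truncated run also matches every firm of $G$. In particular, all of $G$ is lost by time $T$. Moreover, by \eqref{eq:filled}, every firm with an arrival up to time $T$ is matched, so $D(T)\ge N-M$. Outside $\mathcal L$ we must therefore have $T>z$ and $D(z)\ge D(T)\ge N-M$.

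For \eqref{eq:opt}, generate the market by the plain run. Suppose $a$ is vulnerable in its outcome and $\mathcal L$ fails, so that $G\neq\emptyset$. Then every firm of $G$ rejects $a$ during the run. Let $t$ be the time of the last of these rejections. All of $G$ is lost by time $t$, so $t>z$. At that rejection $a$ is free, so at most $M-1$ firms hold an applicant. By \eqref{eq:filled}, $D(z)\ge D(t)\ge N-M+1$.
\end{proof}

\subsection{Duration of the truncated run with short lists}

\begin{lemma}\label{lem:duration}
Suppose $2\le d\le N^{1/3}$, $1\le\ell\le\sqrt d$ and $M+d\le(1+e^{-\ell})N$. Then
\[
\prob{T>2z}\le\frac{13\,d}{\ell z}\qquad\text{for } d/\ell\le z\le d .
\]
\end{lemma}

\begin{proof}
\emph{Thresholds are low at time $z$.} Let $V$ be the sum of the thresholds at time $z$ if $T>z$, and let $V=0$ otherwise. On $\{T>z\}$, the threshold of a firm is at most the least cost among its arrivals up to time $z$, unless that arrival was discarded. This least cost, taken to be $1$ if there is no arrival, has mean $h(z)\le1/z$. Discards occur at rate at most $d$, and thresholds are at most $1$. Since $dz^2\le d^3\le N$,
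\begin{equation}\label{eq:V}
\E V\le\frac Nz+dz\le\frac{2N}z,\qquad\text{and hence}\qquad\prob{V>\frac{\ell N}{4d}}\le\frac{8d}{\ell z}.
\end{equation}

\emph{Few turns remain.} Condition on a history $\mathcal F$ up to time $z$ in which $T>z$ and $V\le\ell N/(4d)$. Let $W$ be the number of remaining turns, counting the rest of the current turn as one. Each proposal in these turns goes to a uniform firm among at least $N-d\ge N/2$, and thresholds only decrease. So, given the past, the wait for the proposal has mean at most $2/N$, and the proposal is accepted with probability at most $2V/N\le\ell/(2d)$.

A turn has at most $d$ proposals. Given the past, its mean length is therefore at most $2d/N$, and it ends in exhaustion with probability at least
\[
\Big(1-\frac{\ell}{2d}\Big)^d\ge2^{-\ell},
\]
because $1-x\ge4^{-x}$ for $0\le x\le1/2$.

On the other hand, \eqref{eq:filled} shows that at least $N-d-D(z)$ firms end up matched. An exhausted applicant stays unmatched, so at most $M-N+d+D(z)\le Ne^{-\ell}+D(z)$ turns end in exhaustion. Summing over the turns gives
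\[
2^{-\ell}\,\E[W\mid\mathcal F]\le Ne^{-\ell}+D(z)\qquad\text{and}\qquad\E[T-z\mid\mathcal F]\le\frac{2d}{N}\,\E[W\mid\mathcal F].
\]
Since $z\ge d/\ell\ge\ell$, we have $\E D(z)\le Ne^{-\ell}$. Markov's inequality now yields
\[
\prob{T>2z,\ V\le\frac{\ell N}{4d}}\le\frac{4d}{z}\Big(\frac2e\Big)^{\ell}\le\frac{5d}{\ell z},
\]
where we used $\ell(2/e)^\ell\le1/(e\log(e/2))<5/4$. Adding \eqref{eq:V} proves the lemma.
\end{proof}

\section{Analysis for the single-tiered market}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Define $\ell$ by \eqref{eq:ell}. The hypotheses give $\ell\to\infty$, so $p=\Omega(1)$ implies $p\ell\to\infty$, and we assume only the latter. For large $n$, the conditions of Lemma~\ref{lem:duration} hold and $p\ell\ge1$. Put $z=d\sqrt{p/\ell}$. Then $1\le d/\ell\le z\le d$ and $h(2z)\ge1/(3z)$. By \eqref{eq:all} at time $2z$ and Lemma~\ref{lem:duration},
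\begin{equation}\label{eq:sparse_bound}
\prob{a\text{ is vulnerable in some stable matching}}\le e^{-\sqrt{p\ell}/3}+\frac{13}{\sqrt{p\ell}}\le\frac{16}{\sqrt{p\ell}}=o(1).
\end{equation}
By Markov's inequality, with high probability only $o(M)$ applicants are vulnerable in some stable matching. Given any stable matching, delete these applicants and their partners. All remaining agents keep their outcomes, so by Lemma~\ref{lem:certificate} no interim blocking pair remains.\qed

\subsection{Proof of Theorem~\ref{thm:dense}}\label{app:dense}

Let $k=\max\{N-M,1\}$ and $z=3L+3$. We have $L\ge0$ and $Ne^{-L}=N-M+\delta^2\in[1,2k]$. Hence
\[
\prob{D(z)\ge k}\le\binom Nk e^{-zk}\le\Big(\frac{eN}{k}\,e^{-3L-3}\Big)^k\le\big(2e^{-2}e^{-2L}\big)^k\le e^{-k}e^{-2L}\le\frac{4k^2e^{-k}}{N^2}\le\frac3{N^2}.
\]
Call $a$ \emph{bad} if $\delta<1$ and $a$ is vulnerable in some stable matching, or if $\delta=1$ and $a$ is vulnerable in the applicant-optimal one. Applying \eqref{eq:all} in the first case and \eqref{eq:opt} in the second gives, for every $d$,
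\begin{equation}\label{eq:dense_bound}
\prob{a\text{ is bad}}\le\exp\Big(-\frac{pd}{3L+4}\Big)+\frac3{N^2}.
\end{equation}

Suppose first that $M\to\infty$ and $pd\ge(8/\delta)L\log M$. Since $\delta(1-1/N)\le1-e^{-L}\le\min\{1,L\}$,
\[
3L+4\le\frac{7L}{\min\{1,L\}}\le\frac{7L}{\delta(1-1/N)},\qquad\text{so}\qquad\frac{pd}{3L+4}\ge\Big(\frac87-o(1)\Big)\log M .
\]
If instead $pd\ge4\log^2n$, then $L\le\log N$ gives $pd/(3L+4)\ge(4/3-o(1))\log n$. In both cases the right side of \eqref{eq:dense_bound} is $o(1/M)$. So with high probability no applicant is bad, and Lemma~\ref{lem:certificate} completes the proof.\qed

\subsection{Proofs of Theorems~\ref{thm:sparse_fail} and~\ref{thm:dense_fail}}\label{app:fail}

We follow \citet{AASY}, with Jensen's inequality in place of their degree estimates. In both theorems $\kappa_1\ge2dM/N$, and $d\le N/4$ for large $n$. Put $w=F^{-1}_{\DistA*\DistB}(\kappa_1/(\kappa_1+1))$. By continuity and the outweighing condition,
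\[
F_{\DistA*\DistB}(w)=\frac{\kappa_1}{\kappa_1+1}\ge e^{-1/\kappa_1}\qquad\text{and}\qquad1-F_{\DistB}(w)\ge\frac1{\kappa_2+1}.
\]

Call a firm \emph{disappointed} if its utility for each of its neighbors is at most $w$. Given $H$, firms are disappointed independently, firm $j$ with probability at least $e^{-\deg(j)/\kappa_1}$. The average degree of a firm is $dM/N\le\kappa_1/2$. By Jensen's inequality, the expected number of disappointed firms is at least $e^{-1/2}N>0.6N$. By Chebyshev's inequality, there are at least $N/2$ of them with probability $1-O(1/N)$.

Condition on the applicants' scores and shocks and on the firms' utilities along the edges of $H$, and assume that there are at least $N/2$ disappointed firms. These data determine the stable matchings. By Fact~\ref{fact:RH}, some set $S$ of $M-N$ applicants is unmatched in all of them. Each $a\in S$ has at least $N/2-d\ge N/4$ \emph{candidates}, meaning disappointed firms that are not its neighbors. The scores $B_{j,a}$ for $a\in S$ and candidates $j$ of $a$ are still independent with law $\DistB$. If such a score exceeds $w$, then $(a,j)$ is an interim blocking pair of every stable matching.

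In Theorem~\ref{thm:dense_fail} we have $\kappa_2+1\le N$. So the conditional probability that no such score exceeds $w$ is at most $(1-1/N)^{(M-N)N/4}\le e^{-(M-N)/4}$, which proves that theorem.

In Theorem~\ref{thm:sparse_fail} we have $\kappa_2+1\le CN$. Go through $\min\{M-N,\lfloor N/8\rfloor\}=\Omega(n)$ applicants of $S$ in order. Pair each $a$ with an unused candidate $j$ such that $B_{j,a}>w$, if there is one. At every step at least $N/8$ candidates are unused, and their scores for $a$ have not been examined. So each step succeeds with conditional probability at least $1-e^{-1/(8C)}$. With high probability we obtain $\Omega(n)$ disjoint pairs that block every stable matching. Restricting a matching improves nobody's outcome, so an agent of each pair must be deleted. This proves Theorem~\ref{thm:sparse_fail}.\qed

\end{document}
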